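# HOW LONG AN OLD PATTERN CAN SURVIVE RETRAINING IN NEURAL NETWORKS THAT OBEY THE LOCAL FLOW CONDITION

Claude

*Autonomous unpublished manuscript*

## Introduction

Grossberg ([1], [2]) studied networks in which $n$ sampling cells learn a spatial pattern from an unconditioned stimulus (UCS). Corollary 2 of [1] says that a bounded network with a sustained UCS eventually performs the correct pattern, however the conditioned stimuli (CS's) are scheduled, provided that a *local flow condition* holds. For threshold-linear signals it suffices that the performance threshold $\Gamma$ be at least the learning threshold $\Omega$. The conclusion does not depend on $n$ or on the gap $g=\Gamma-\Omega$.

This paper determines how far that result can be made quantitative. We take a nonrecurrent threshold-linear network, with one time lag, whose memories change only during sampling. It begins with an old pattern in memory. A constant UCS then imposes a new pattern, and always supplies at least a fraction $1-\rho$ of the input to the sampled cells. Measure errors in units of the initial error, and fix a tolerance $\epsilon$ with $\rho^{d+1}\le\epsilon<\rho^d$, $d\ge1$. We prove that the accumulated error above $\epsilon$, under the worst CS schedule, has the exact order

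$$n(1+ng)^{d-1}$$

for large $n$, uniformly in $0\le g\le 1$. For example, if the UCS supplies half of the input, then an error of one percent can persist for a time of order $n$ when the thresholds are equal. For any fixed positive gap, it can persist without interruption for a time of order $n^6$. Neither order can be exceeded. At tolerance zero, a fixed positive gap raises the worst accumulated error from linear to exponential in $n$. The upper bound $O(n^d)$ extends to general functionals and to recurrent anatomies, under quantitative forms of Grossberg's hypotheses.

Theorems 1 and 2 of [1] replace the sustained UCS by a weaker practice condition. We show that this goes too far. Both theorems are false as stated, already for two sampling cells. The learning asserted in their corollaries does occur, and we prove it independently.

In pattern variables these networks are time-varying averaging systems, and the closest later work concerns such systems. Moreau [3] obtains exponential convergence from connectivity over time windows of fixed length, which an arbitrary CS schedule does not provide. Hendrickx and Tsitsiklis [4] replace connectivity by a two-sided reciprocity condition called cut-balance; see [5] and [6] for rates and extensions. For symmetric and cut-balanced systems in discrete time, Chazelle ([7], [8]) bounds the number of steps that involve a disagreement of at least $\epsilon$. His bound is exponential in $n$, and he proves it optimal for $\epsilon$ exponentially small in $n$. These results do not cover $g>0$, where a cell can sample without exerting any influence in return. We know of no earlier bound, upper or lower, that yields the exponent $d$.

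Our Lyapunov function is related to the weighted sums of ordered states in [4]. Our lower bound shares its recursive character with those of [7] and [8], and its counting recalls Griewank's binomial checkpointing [9].

## The Networks

A) The General System

Let $I$ and $J$ be finite sets, with $|J|=n$. Equations (11) and (12) of [1], with a spatial pattern as input, are

$$\dot x_i=Ax_i+\sum_{k\in J}B_kz_{ki}+\theta_iC,\qquad \dot z_{ji}=D_jz_{ji}+E_jx_i, \tag{1}$$

for $i\in I$ and $j\in J$. The pattern $\theta=(\theta_i)$ is a probability vector. The functionals $A,B_j,D_j,E_j$ and the input $C$ are continuous along the solution, and $B_j,E_j,C\ge0$. Initial data are nonnegative, and the totals $x=\sum_{i\in I}x_i$ and $z_j=\sum_{i\in I}z_{ji}$ are initially positive.

B) Pattern Variables and Errors

Put $X=(x_i/x)_{i\in I}$ and $Z_j=(z_{ji}/z_j)_{i\in I}$. The quotient rule gives ([1], Lemma 1)

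$$\dot X=\sum_{j\in J}F_j(Z_j-X)+G(\theta-X),\qquad \dot Z_j=H_j(X-Z_j), \tag{2}$$

where

$$F_j=B_jz_j/x,\qquad G=C/x,\qquad H_j=E_jx/z_j .$$

Write $F=\sum_jF_j$. Given a norm on $\mathbb R^I$, define the *performance error* $u=\|X-\theta\|$ and the *memory errors* $w_j=\|Z_j-\theta\|$. The norm is always scaled so that $u(0)\le1$ and all $w_j(0)\le 1$.

C) The Two-Threshold Network

Fix positive constants $\alpha,\beta,\delta,\Omega$ and a lag $\tau\ge0$. Let $\Gamma=\Omega+g$ with $0\le g\le1$, and write $[\xi]^+=\max(\xi,0)$. The *two-threshold network* is the case of (1) in which $I\cap J=\emptyset$, the sampling cells obey $\dot x_j=-\alpha x_j+C_j(t)$, and

$$A=-\alpha,\qquad B_j=\beta[x_j(t-\tau)-\Gamma]^+,\qquad E_j=-D_j=\delta[x_j(t-\tau)-\Omega]^+. \tag{3}$$

We will describe a CS by the function $y_j(t)=x_j(t-\tau)$, $t\ge 0$. Every $C^1$ function with

$$y_j\ge\Omega,\qquad \dot y_j\ge-\alpha\Omega \tag{4}$$

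can be realized. Take the initial data $x_j(t)=y_j(t+\tau)$ on $[-\tau,0]$ and the nonnegative input $C_j(t)=(\dot y_j+\alpha y_j)(t+\tau)$.

D) Retraining Experiments

Fix $\rho\in(0,1)$ and an old pattern $\theta'\ne\theta$, and scale the norm so that $\|\theta'-\theta\|=1$. Let

$$x_i(0)=z_{ji}(0)=\theta'_i,\qquad C\equiv\alpha(1-\rho).$$

An *experiment* is a choice of bounded, continuous, nonnegative inputs and initial data for the sampling cells. It is *admissible* if

$$\sum_{j\in J}B_j(t)\le\rho\alpha\quad\text{for all } t\ge0 .$$

The quantity to be estimated is the worst accumulated error

$$\mathcal E(n,g,\epsilon)=\sup\int_0^\infty[u-\epsilon]^+dt,$$

where the supremum is over admissible experiments. For $0<\epsilon<1$, let $d(\epsilon)$ be the integer $d\ge 0$ such that $\rho^{d+1}\le\epsilon<\rho^d$.

## Psychophysiological Interpretation

A) Three States of a Sampling Cell

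A cell *rests* if $y_j\le\Omega$; its memory is then frozen. It *listens* if $\Omega<y_j\le\Gamma$; it then records the current pattern without influencing it. It *performs* if $y_j>\Gamma$. A performing cell also records, so the UCS wears its old memory away. This is why the local flow condition leads to learning.

B) Copies of Copies

Although a cell cannot perform an old memory for long, any number of listeners can copy it during one performance. The UCS dilutes the error in each copy by a factor of about $\rho$. The copies can later be performed and copied in their turn. The exponent $d$ counts the generations whose performance is still wrong by more than $\epsilon$. Each generation multiplies the available performance time by a factor of order $n$.

## Mathematical Results

Theorem 1 gives the exact order of the worst error in the two-threshold network. Theorem 2 gives upper bounds for every system (1). Theorem 3 is the counterexample to the general theorems of [1].

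**Theorem 1.** *Consider the two-threshold network. Let $0<\epsilon<\rho$ and $d=d(\epsilon)$. There are positive constants $c_1,c_2,n_0$, depending only on $\alpha,\beta,\delta,\Omega,\rho,\epsilon$, such that for all $n\ge n_0$ and $0\le g\le1$,*

$$c_1\,n(1+ng)^{d-1}\le\mathcal E(n,g,\epsilon)\le c_2\,n(1+ng)^{d-1}. \tag{5}$$

*Moreover, the error can persist without interruption; that is, in some admissible experiment with all $C_j\le c_2$,*

$$x=z_j=1,\qquad X=\theta+u(\theta'-\theta),\qquad u>\epsilon$$

*throughout $0\le t\le c_1n(1+ng)^{d-1}$.*

If $\epsilon>\rho^{d+1}$, then the set of times at which $u>\epsilon$ has measure at most $\mathcal E(n,g,\rho^{d+1})/(\epsilon-\rho^{d+1})$. Thus, unless $\epsilon$ is a power of $\rho$, the longest possible duration of the error also has the order in (5).

The next result lets the tolerance shrink with $n$.

**Corollary 1.** *Fix $g\in(0,1]$.*

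(a) *There are positive constants $c_3,c_4$ such that $e^{c_3n}\le\mathcal E(n,g,0)\le e^{c_4n}$ for large $n$. By contrast, $\mathcal E(n,0,0)$ has order $n$.*

(b) *If $\epsilon>0$ varies with $n$ so that $d=d(\epsilon)\to\infty$ and $d/n\to0$, then*

$$\log\mathcal E(n,g,\epsilon)=(1+o(1))\,d\log(n/d).$$

For a general system we weight the error by the relative UCS intensity, and write

$$V(\epsilon)=\int_0^\infty G\,[u-\epsilon]^+dt .$$

**Theorem 2.** *Consider any system* (1). *Suppose that*

(H1) *performance is always accompanied by learning; that is, $F_j\le KH_j$ for some constant $K>0$ and all $j$; and*

(H2) *the UCS supplies at least a fixed share of the input; that is, $(1-\rho)F\le\rho G$ for some $\rho\in(0,1)$.*

*Then for every $\epsilon\ge0$,*

$$V(\epsilon)\le\sum_{l=0}^n\binom nlK^l\,[1-\epsilon\rho^{-l}]^+ . \tag{6}$$

*Suppose also that*

(H3) *total sampling is limited; that is, $\sum_jH_j\le\Lambda G$ for some constant $\Lambda>0$.*

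*Then for every integer $d\ge0$ and every $\epsilon\ge\rho^{d+1}$,*

$$V(\epsilon)\le(1+Kn)\sum_{l=0}^{d-1}(K\Lambda)^l+(K\Lambda)^d . \tag{7}$$

Only the terms with $l\le d(\epsilon)$ contribute to (6).

To compare these hypotheses with those of [1], we recall the functions

$$f(S,T)=\int_S^TC(t)\exp\Big(\int_t^TA\,dv\Big)dt$$

and, for a piecewise constant *selector* $m:[0,\infty)\to J$,

$$L[m,y;S,T]=\int_S^TE_{m(t)}(t)\,y(t)\exp\Big(-\int_S^tD_{m(v)}(v)\,dv\Big)dt .$$

We keep the numbering of [1] for the following conditions.

(i) The solution is bounded.

(ii) $L[j,x;0,\infty]=\infty$ for all $j\in J$.

(iii) $\int_0^\infty G\,dt=\infty$.

(iv) For each $i\in I$, the selector that maximizes $Z_{ji}(t)$ over $j$, and the selector that minimizes it, each admit an increasing divergent sequence $\{S_l\}$ such that

$$\sum_l\frac{L[m,f(S_l,\cdot);S_l,S_{l+1}]}{1+L[m,x;S_l,S_{l+1}]}=\infty . \tag{8}$$

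(vi) There are $K_1,K_2>0$ such that $f(T,T+t)\ge K_1$ whenever $T\ge0$ and $t\ge K_2$.

(vii) If $J(1)=\{j:\int_0^\infty F_j\,dt=\infty\}$ is nonempty, then (iv) holds with the extrema taken over $J(1)$.

In [1] the number 1 in (8) is an arbitrary positive constant, whose value does not affect divergence.

Theorem 2 extends to an intermittent UCS of type (vi).

**Corollary 2.** *In any system* (1), *suppose that $F_j\le KH_j$ and $f(0,t)\ge(1-\rho)x(t)$ for all $j$ and all $t\ge t_0$. Let $0<\rho<\rho'<1$ and $\eta=(\rho'-\rho)/(1-\rho)$. Then for $\epsilon\ge 0$,*

$$\int_{t_0}^\infty G\,[u-\epsilon]^+dt\le\frac1\eta\sum_{l=0}^n\binom nl\Big(\frac K\eta\Big)^l[1-\epsilon(\rho')^{-l}]^+ .$$

*In particular, for fixed $K$, $\rho$, and $\epsilon>\rho^{d+1}$, the integral is $O(n^d)$.*

The hypotheses of Corollary 2 follow from (i), (vi), and an inequality $B_j\le K_0E_j$. Take $t_0=K_2$, $1-\rho\le K_1/\sup x$, and $K=K_0K_1^{-2}\max_j\sup z_j^2$.

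Theorem 1 of [1] asserts that (i)–(iv) imply $X\to\theta$ and $Z_j\to\theta$. Theorem 2 of [1] asserts that (i), (iii), and (vii) imply $X\to\theta$ and the convergence of every $Z_j$. Both assertions fail in a network of the simplest type derived there.

**Theorem 3.** *Let $I$ and $J$ be disjoint sets of two cells each. Let $\dot x_j=-2x_j+C_j$ for $j\in J$, and*

$$A=-2,\qquad D_j=-1,\qquad B_j=E_j=[x_j(t-\tau)-10]^+ .$$

*For every pattern $\theta$, there are nonnegative initial data and bounded continuous nonnegative inputs such that* (i)–(iv) *and* (vii) *hold, and* (8) *also holds, along suitable sequences, for both constant selectors. Nevertheless, none of the functions $X_i$ and $Z_{ji}$ has a limit.*

The difficulty in [1] can be located. For a fixed index $j$,

$$z_j(t)\exp\Big(-\int_S^tD_j\,dv\Big)=z_j(S)+L[j,x;S,t], \tag{9}$$

and the logarithmic derivative of either side is $H_j$. In particular, $L[j,x;0,\infty]=\infty$ if and only if $\int_0^\infty H_j\,dt=\infty$. The proof in [1] integrates $H_m$ in this way along an extremal selector $m$. But $L[m,x;S,t]$ omits whatever a cell records while it is not selected.

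The corollaries of [1] are deduced there from the two theorems. The following result restores their conclusion.

**Proposition 1.** *In any system* (1), *suppose that* (i) *and* (vi) *hold, and that $\int_0^\infty H_j\,dt=\infty$ for every $j\in J(1)$. Then $u\to0$, and $w_j\to0$ whenever $\int_0^\infty H_j\,dt=\infty$.*

We prove the upper bounds first. We repeatedly use the fact that two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. All differential inequalities are meant almost everywhere.

**Lemma 1.** *The errors are locally Lipschitz, never exceed 1, and satisfy*

$$\dot u\le\sum_jF_j(w_j-u)-Gu,\qquad \dot w_j\le H_j(u-w_j). \tag{10}$$

*Proof:* The vectors $X$ and $Z_j$ are $C^1$. By (2), as $h\downarrow0$,

$$X(t+h)-\theta=\big(1-h(F+G)\big)(X-\theta)+h\sum_jF_j(Z_j-\theta)+o(h).$$

Taking norms gives the first inequality, and the second is proved in the same way. By (10), the function $\max(u,\max_jw_j)$ is nonincreasing. ∎

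The next lemma says that a performance error above $\epsilon$ must be paid for by the loss of memory errors above $\epsilon/\rho$. Define

$$\Phi_j(\epsilon)=\begin{cases}H_j(w_j-u)&\text{if } w_j>\max(u,\epsilon/\rho),\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 2.** *Under* (H1) *and* (H2), *for every $\epsilon\ge0$,*

$$\frac d{dt}[u-\epsilon]^++G[u-\epsilon]^+\le K\sum_j\Phi_j(\epsilon). \tag{11}$$

*Proof:* Where $u\le\epsilon$, the left side vanishes. Where $u>\epsilon$, (10) and (H2) bound it by

$$\sum_jF_j(w_j-u)-G\epsilon\le\sum_jF_j\Big(w_j-u-\frac{1-\rho}\rho\,\epsilon\Big).$$

If the $j$th term on the right is positive, then $w_j>u$ and $w_j>\epsilon+(1-\rho)\epsilon/\rho=\epsilon/\rho$. By (H1), that term is then at most $K\Phi_j(\epsilon)$. ∎

*Proof of Theorem 2:* For $U\subset J$, let $M_U$ be the largest of $u$ and the $w_j$ with $j\in U$. Put $\epsilon_l=\epsilon\rho^{-l}$ and

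$$\Psi=\sum_{U\subset J}K^{|U|}\,[M_U-\epsilon_{|U|}]^+ .$$

At a given time let $J^-=\{j:w_j\le u\}$. The subsets of $J$ fall into three classes.

I) *Sets $U\subset J^-$.* Here $M_U=u$. By (11), the derivative of the term indexed by $U$ is at most

$$K^{|U|+1}\sum_{j\notin J^-}\Phi_j(\epsilon_{|U|})-K^{|U|}G[u-\epsilon_{|U|}]^+ .$$

II) *Sets $U\cup\{j\}$ with $U\subset J^-$ and $j\notin J^-$.* Here $M_{U\cup\{j\}}=w_j>u$. By (10), the derivative of the term is at most $-K^{|U|+1}\Phi_j(\epsilon_{|U|})$.

III) *Sets with at least two elements outside $J^-$.* Here the maximum equals some $w_j>u$, so the derivative of the term is nonpositive.

Distinct pairs $(U,j)$ give distinct sets in Class II. Hence Class II cancels every positive term from Class I. Keeping only the negative term that belongs to $U=\emptyset$, we find

$$\dot\Psi\le-G[u-\epsilon]^+ .$$

Thus $V(\epsilon)\le\Psi(0)$. Since every $M_U(0)\le1$, this proves (6).

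To prove (7), distinguish the cases $w_j>u$ and $w_j\le u$ in (10) to obtain

$$\frac d{dt}[w_j-\epsilon/\rho]^+\le-\Phi_j(\epsilon)+H_j[u-\epsilon/\rho]^+ .$$

Multiply by $K$, sum over $j$, add (11), and integrate. By (H3),

$$V(\epsilon)\le[1-\epsilon]^++Kn[1-\epsilon/\rho]^++K\Lambda\,V(\epsilon/\rho). \tag{12}$$

By Lemma 1, $V$ vanishes on $[1,\infty)$. So (12) gives $V(\epsilon)\le1$ for $\epsilon\ge\rho$, which is (7) for $d=0$. The general case follows from (12) by induction on $d$. ∎

*Proof of Corollary 2:* For $t\ge S$, put $\varphi_S(t)=f(S,t)/x(t)$. Since $\dot x=(A+F+G)x$,

$$\dot\varphi_S=G-(F+G)\varphi_S,\qquad\varphi_S(S)=0,\qquad 0\le\varphi_S\le1 . \tag{13}$$

Let $\psi=1-(1-\eta)\varphi_0$. Then $\eta\le\psi\le1$, $\psi(0)=1$, and

$$\dot\psi=F+\eta G-(F+G)\psi .$$

Lemma 1 gives $\dot u\le F-(F+G)u$, so $u\le\psi$. By hypothesis, $\psi\le\rho'$ for $t\ge t_0$. Therefore $\tilde u=\rho'u/\psi$ satisfies $u\le\tilde u\le1$ for $t\ge t_0$.

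On this half-line, (10) holds with $u$, $F_j$, and $G$ replaced by

$$\tilde u,\qquad\tilde F_j=\rho'F_j/\psi,\qquad\tilde G=\big((1-\rho')F+\eta G\big)/\psi .$$

These coefficients obey (H1) with constant $K/\eta$ and (H2) with constant $\rho'$. Moreover $\tilde G\ge\eta G$. The proof of (6) used only (10), (H1), (H2), and the initial bounds, so it applies from time $t_0$ on. For the last assertion, choose $\rho'$ with $(\rho')^{d+1}\le\epsilon$. ∎

We now return to the two-threshold network.

**Lemma 3.** *In every admissible experiment, $1-\rho\le x,z_j\le1$ and $G\ge\alpha(1-\rho)$. Conditions* (H1)–(H3) *hold with*

$$K=\frac\beta{\delta(1-\rho)^2},\qquad\Lambda=\frac{\delta(ng+\rho\alpha/\beta)}{\alpha(1-\rho)^2}.$$

*Moreover $X=\theta+u(\theta'-\theta)$, $Z_j=\theta+w_j(\theta'-\theta)$, and the functions $\hat u=xu$ and $\hat w_j=z_jw_j$ satisfy*

$$\dot{\hat u}=-\alpha\hat u+\sum_jB_j\hat w_j,\qquad\dot{\hat w}_j=E_j(\hat u-\hat w_j),\qquad\hat u(0)=\hat w_j(0)=1. \tag{14}$$

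*Proof:* The totals start at 1 and obey the cooperative linear system

$$\dot x=-\alpha x+\sum_jB_jz_j+\alpha(1-\rho),\qquad\dot z_j=E_j(x-z_j). \tag{15}$$

The constant $1$ is a supersolution and the constant $1-\rho$ is a subsolution. This bounds $x$, $z_j$, and $G$.

By (3), $B_j\le(\beta/\delta)E_j$ and $E_j\le\delta g+(\delta/\beta)B_j$. The first inequality gives (H1). The second, together with admissibility, gives (H3). Also $F/G=\sum_jB_jz_j/C\le\rho/(1-\rho)$, which is (H2).

Finally, the vectors $x(X-\theta)$ and $z_j(Z_j-\theta)$ solve the differential equations in (14) with initial value $\theta'-\theta$. They are therefore nonnegative multiples of $\theta'-\theta$, and the multipliers solve (14). ∎

The lower bounds all come from the following construction.

**Lemma 4.** *Let $0<r<\rho$. There are constants $h>0$, $\kappa\ge8$, and an integer $q\ge1$, depending only on $r,\alpha,\beta,\delta,\Omega,\rho$, with the following property. Let $p,k\ge1$ and $N\ge8$ be integers with $pNq\le n$. Suppose that $p=1$ or $Ng\ge\kappa$. Then there is an admissible experiment, with all $C_j\le\pi/(2h)+\alpha(\Omega+2)$, in which $x=z_j=1$ and $u\ge r^k$ throughout*

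$$0\le t\le\frac{hN}2\sum_{l=1}^k\binom pl .$$

*Proof:* I) *Constants.* Let $\sigma=(r/\rho)^{1/3}$. Choose $h>0$ with $e^{-6\delta h}\ge\sigma$. Choose $q$ so large that $\zeta=\rho\alpha/(\beta q)$ satisfies $\zeta\le1$ and $\pi\zeta/(2h)\le\alpha\Omega$. Put $T=Nh$. Since $g\le1$, we can choose $\kappa\ge8$ so that $Ng\ge\kappa$ implies

$$1-e^{-\alpha T/4}\ge\sigma,\qquad1-e^{-\delta gT/4}\ge\sigma,\qquad2\pi g/T\le\alpha\Omega . \tag{16}$$

II) *Sessions.* Form $p$ disjoint *squads* of sampling cells, numbered $0,\dots,p-1$. Each squad consists of $N$ *teams* of $q$ cells, numbered $0,\dots,N-1$. Any remaining cells have $y_j\equiv\Omega$.

List in increasing order the integers $\nu$, $1\le\nu<2^p$, whose binary expansion has at most $k$ ones. There are $R=\sum_{l=1}^k\binom pl$ of them. Assign to them consecutive *sessions* of length $T$, starting at time 0, and let $t(\nu)$ be the time at which session $\nu$ starts.

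Let $s(\nu)$ be the position of the lowest binary one of $\nu$, and let $\nu^-=\nu-2^{s(\nu)}$. Then $\nu^-$ is either 0 or an earlier member of the list, with one fewer binary one. Squad $s(\nu)$ will perform in session $\nu$ what it heard in session $\nu^-$.

III) *Inputs.* Let cell $j$ belong to team $m$ of squad $s$. For each listed $\nu$ with $s(\nu)=s$, put $t_*=t(\nu)+mh$ and $t^-=t(\nu^-)$, and set

$$y_j(t)=\begin{cases}\Omega+g\cos^2\dfrac{2\pi(t-t^--T/2)}T,&t^-+T/2\le t\le t^-+3T/4,\\[2mm] \Omega,&t^-+3T/4\le t\le t_*-2h,\\[1mm] \Omega+g\sin^2\dfrac{\pi(t-t_*+2h)}{2h},&t_*-2h\le t\le t_*-h,\\[2mm] \Gamma+\zeta\cos^2\dfrac{\pi(t-t_*)}{2h},&t_*-h\le t\le t_*+h.\end{cases} \tag{17}$$

If $\nu^-=0$, omit the first line and let the second extend to $-\infty$. At all other times put $y_j=\Gamma$. Only the restriction to $t\ge0$ is used.

These prescriptions are consistent. First, $t^-+3T/4\le t(\nu)-T/4\le t_*-2h$, because $N\ge8$. Second, if $\nu<\nu_1$ and $s(\nu)=s(\nu_1)=s$, then both are odd multiples of $2^s$, so $\nu<\nu_1^-$. The prescription for $\nu$ therefore ends by the time $t(\nu)+T\le t(\nu_1^-)$. In particular, whenever $\nu^-\neq0$, every cell of squad $s(\nu)$ has $y_j=\Gamma$ during the first half of session $\nu^-$.

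Each $y_j$ is $C^1$, with $y_j\le\Omega+2$ and $\dot y_j\le\pi/(2h)$. It satisfies (4) by the choice of $q$ and by (16). If $p=1$, then the first line of (17) never occurs and (16) is not needed. The inputs are therefore nonnegative and bounded as claimed, and $E_j\le2\delta$.

Exactly one team has its peak $t_*$ at each of the times $0,h,2h,\dots,t_1$, where $t_1=(RN-1)h$. Since $\beta q\zeta=\rho\alpha$ and $\cos^2+\sin^2=1$, we have $\sum_jB_j=\rho\alpha$ on $[0,t_1]$, and $\sum_jB_j\le\rho\alpha$ afterwards. The experiment is admissible. By (15), $x=z_j=1$ on $[0,t_1]$. Hence $u$ and $w_j$ themselves solve (14) on this interval, to which we now confine attention.

IV) *Strength of the copies.* We claim that if $\nu$ has $l$ binary ones, then every cell of squad $s(\nu)$ satisfies

$$w_j\ge\sigma r^{l-1} \tag{18}$$

during its performance $|t-t_*|\le h$ for session $\nu$. Since $\dot w_j\ge-2\delta w_j$ and $e^{-6\delta h}\ge\sigma$, it suffices to show that $w_j\ge r^{l-1}$ at the time $\max(t_*-2h,0)$.

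If $l=1$, the cell has rested until then, so $w_j=1$.

Let $l>1$, and assume the claim for $l-1$. During the first three quarters of session $\nu^-$, the only performances are those belonging to that session. Hence

$$\dot u\ge-\alpha u+\alpha\rho\sigma r^{l-2}$$

there. By (16), $u\ge\rho\sigma^2r^{l-2}$ during the second and third quarters.

Our cell has $E_j=\delta g$ during the second quarter. By (16) again, it ends that quarter with

$$w_j\ge\rho\sigma^3r^{l-2}=r^{l-1}.$$

This inequality persists through the third quarter, because $u\ge r^{l-1}$ there. The cell then rests until $t_*-2h$. This proves (18).

V) *Conclusion.* By (18), every performing cell has $w_j\ge\sigma r^{k-1}$. Thus $\dot u\ge-\alpha u+\alpha\rho\sigma r^{k-1}$ on all of $[0,t_1]$. Since $u(0)=1$, it follows that $u\ge\rho\sigma r^{k-1}\ge r^k$ on $[0,t_1]$. Finally, $t_1\ge RNh/2$. ∎

*Proof of Theorem 1:* In Lemma 3, $K$ is constant, $G$ has a constant positive lower bound, and $\Lambda$ is at most a constant times $1+ng$. Since $1+ng\le2n$, the upper bound follows from (7).

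For the lower bound, choose $r<\rho$ with $r^d>\epsilon$. Take $h,\kappa,q$ from Lemma 4, and let $n\ge n_0=8q$.

Suppose first that $ng\ge4\kappa qd$. Take

$$k=d,\qquad N=\lceil\kappa/g\rceil\le2\kappa/g,\qquad p=\lfloor n/(Nq)\rfloor\ge ng/(4\kappa q)\ge d .$$

Since $\binom pd\ge(p/d)^d$, Lemma 4 keeps $u\ge r^d$ for a time at least

$$\frac{h\kappa}{2g}\Big(\frac{ng}{4\kappa qd}\Big)^d .$$

Because $ng\ge1$, this is at least a constant times $n(1+ng)^{d-1}$.

Suppose instead that $ng<4\kappa qd$. Take $p=k=1$ and $N=\lfloor n/q\rfloor$. Lemma 4 keeps $u\ge r\ge r^d$ for a time at least $hn/(4q)$. Because $ng$ is bounded, this too is at least a constant times $n(1+ng)^{d-1}$.

In both cases $[u-\epsilon]^+\ge r^d-\epsilon>0$ on the whole interval, and the theorem follows. ∎

*Proof of Corollary 1:* Lemma 3 and (6) bound $\mathcal E(n,g,0)$ by a constant times $(1+K)^n$. For $1\le d\le n$, they bound $\mathcal E(n,g,\epsilon)$ by a constant times

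$$\sum_{l\le d}\binom nlK^l\le\big(e\max(K,1)\,n/d\big)^d .$$

These are the required upper bounds for $g>0$.

For the lower bounds, fix $r<\rho$, and apply Lemma 4 with $N=\lceil\kappa/g\rceil$ and $p=\lfloor n/(Nq)\rfloor$. Then $p$ has order $n$. If $1\le k\le p$ and $r^k\ge2\epsilon$, we obtain

$$\mathcal E(n,g,\epsilon)\ge\frac{hN}4\Big(\frac{rp}k\Big)^k . \tag{19}$$

For (a), take $k=\lfloor rp/2\rfloor$. For (b), fix $\xi\in(0,1)$, choose $r<\rho$ with $r^\xi>\rho$, and take $k=\lfloor\xi d\rfloor$. For large $n$ we have $k\le p$ and $r^k\ge r^{\xi d}\ge2\rho^d>2\epsilon$. Then (19) gives $\log\mathcal E\ge(\xi-o(1))\,d\log(n/d)$. Let $\xi\uparrow1$.

If $g=0$, then $B_j=(\beta/\delta)E_j$, and (14) gives

$$\frac d{dt}\Big(\hat u+\frac\beta\delta\sum_j\hat w_j\Big)=\Big(\sum_jB_j-\alpha\Big)\hat u\le-\alpha(1-\rho)^2u .$$

Hence $\mathcal E(n,0,0)\le(1+n\beta/\delta)/(\alpha(1-\rho)^2)$. Theorem 1 supplies the matching lower bound. ∎

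We turn to the network of Theorem 3. Fix a pattern $\theta'\ne\theta$, scale the norm so that $\|\theta'-\theta\|=1$, and start $X$ and both $Z_j$ on the segment from $\theta$ to $\theta'$. By (2) they remain there, and (10) holds with equality.

Let $\omega(t)=6\sin^2\pi t$ on $[0,1]$, so that $\int_0^1\omega\,dt=3$. The experiment is assembled from three operations.

In a *wait*, $C$ and both signals vanish. The errors are constant, $x$ decays like $e^{-2t}$, and each $z_j$ decays like $e^{-t}$.

In a *$j$-pulse of strength $\lambda\in(0,1]$*, which lasts one time unit, $B_j=E_j=\lambda\omega$, while $C$ and the other signal vanish. The pulse is *full* if $\lambda=1$.

In a *UCS pulse*, which also lasts one time unit, both signals vanish and $C=c_0\omega$. The constant $c_0$ is fixed by $\int_0^1c_0\omega(t)e^{-2(1-t)}dt=3$.

Since $|\dot\omega|\le6\pi<20$, any succession of these operations satisfies (4) with $\alpha=2$, $\Omega=10$, and $y_j=10+B_j$. It is thus produced by bounded continuous nonnegative inputs.

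**Lemma 5.** *There is an absolute constant $\kappa_0\ge 1$ for which the following hold.*

(a) *During a $j$-pulse, the other memory error is constant. If $u\ne w_j$, then $u$ and $w_j$ move strictly toward each other without meeting.*

(b) *A full $j$-pulse multiplies $x+z_j$ by a factor in $[e,e^2]$, and ends with $\kappa_0^{-1}\le x/z_j\le\kappa_0$. During any $j$-pulse, $x+z_j$ grows by a factor of at most $e^3$.*

(c) *If a full $j$-pulse starts with $x/z_j\le\eta/\kappa_0$, then it ends with both $u$ and $w_j$ within $\eta$ of the starting value of $w_j$. If it starts with $z_j/x\le\eta/\kappa_0$, then it ends with both within $\eta$ of the starting value of $u$.*

*Proof:* During the pulse, $\dot u=F_j(w_j-u)$ and $\dot w_j=H_j(u-w_j)$. This gives (a).

The pairs $(x,z_j)$ and $(xu,z_jw_j)$ solve the same linear system, with matrix

$$\begin{pmatrix}-2&B_j\\ B_j&-1\end{pmatrix}.$$

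The logarithmic derivative of $x+z_j$ lies between $B_j-2$ and $B_j-1$, which gives the growth factors in (b).

The transition matrix $\Pi$ of a full pulse has positive entries. Let $\kappa_0$ be the ratio of its largest entry to its smallest. The bound on $x/z_j$ follows. The final values of $u$ and $w_j$ are

$$\frac{\Pi_{m1}xu+\Pi_{m2}z_jw_j}{\Pi_{m1}x+\Pi_{m2}z_j},\qquad m=1,2,$$

evaluated at the starting values. This gives (c). ∎

A *rehearsal* of $j$ starts with $x+z_j<1$, and repeats full $j$-pulses until one of them ends with $x+z_j\ge1$. By Lemma 5(b), it takes finite time, and it ends with

$$x+z_j\le e^2,\qquad\min(x,z_j)\ge(1+\kappa_0)^{-1}. \tag{20}$$

*Proof of Theorem 3:* The experiment proceeds in rounds $l=1,2,\dots$. Put $\eta_l=2^{-l}/24$. At the start of round $l$, the two sampling cells are labelled $a$ and $b$ so that

$$\tfrac12+6\eta_l\le w_b<u<w_a . \tag{21}$$

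Initially let $x=z_a=z_b=1$ and $(w_b,u,w_a)=(\frac34,\frac78,1)$. A round has six steps.

1. Wait for a time $T'_l$, and then rehearse $b$.
2. Give a UCS pulse.
3. Give two full $a$-pulses.
4. Give one $b$-pulse of strength $\lambda_l$.
5. Wait for a time $T''_l$, and then rehearse $b$.
6. Give one full $a$-pulse.

Every wait is taken long enough to bring $x+z_a+z_b$ below 1. Further requirements will be imposed on $\lambda_l$, $T'_l$, and $T''_l$, which are chosen in that order.

I) *Uniform bounds.* By (20) and the choice of $c_0$, Step 2 ends with $3\le x\le4$ and $xu\le1$. More precisely, $xu\le x-3$, so that $u\le\frac14$. By Lemma 5(b), all totals are bounded throughout the experiment by an absolute constant $\bar x$.

Since $\dot x\ge-2x$ and $\dot z_b\ge-z_b$, (20) gives an absolute positive lower bound for $x$ and $z_b$ during Steps 2–4. If $S$ is no later than the start of Step 2, then during Steps 3 and 4,

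$$f(S,t)\ge3e^{-6}\ge\mu\,x(t),\qquad\text{where }\mu=3e^{-6}/\bar x. \tag{22}$$

During Step 4, $H_b$ is at most an absolute constant times $\lambda_l$. We can therefore fix $\lambda_l$, independently of $T'_l$, so that $w_b$ changes by at most $\eta_l$ in that step.

II) *Motion of the errors.* During Steps 1 and 2, $w_a$ is constant, while $w_b$ is nondecreasing and stays below $w_a$, by Lemma 5(a).

Step 3 starts with $u\le\frac14$ and $z_a/x\le\bar xe^{-T'_l}$. Take $T'_l$ large. By Lemma 5(c), the first pulse then ends with $u,w_a\le\frac13$, and the second pulse preserves this. Thus $w_a$ crosses $w_b$ exactly once in Step 3, during the first pulse. Step 4 ends with $u<w_b$ and $w_b\ge\frac12+5\eta_l$.

Take $T''_l$ so large that $x/z_b\le\eta_l/\kappa_0$ when the second rehearsal starts, and $z_a/x\le\eta_l/\kappa_0$ when it ends. The first requirement can be met because $x/z_b$ decays during a wait. The second can be met because of (20) and $z_a\le\bar xe^{-T''_l}$. By Lemma 5, Step 5 ends with

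$$w_a\le\tfrac13,\qquad\tfrac12+4\eta_l\le u<w_b ,$$

and Step 6 ends with

$$\tfrac12+3\eta_l\le w_a<u<w_b .$$

This is (21) for round $l+1$, with the labels exchanged.

Consequently each of the three errors is at most $\frac13$ at arbitrarily late times, and at least $\frac12$ at arbitrarily late times. Since $|I|=2$, we have $\theta'_i\ne\theta_i$ for both $i$. Hence no $X_i$ or $Z_{ji}$ converges.

III) *Conditions* (i)–(iii). Condition (i) was proved in I). By (9), $L[j,x;0,t]=e^tz_j(t)-1$. Each cell is rehearsed infinitely often, so (20) gives (ii). Each UCS pulse adds at least $3c_0/\bar x$ to $\int G\,dt$, which gives (iii).

During Steps 4 and 5, $u$ rises by at least $\frac16$ while $\dot u\le F_b$. Hence $J(1)=J$, and (vii) coincides with (iv).

IV) *Condition* (iv). For either $i$, the two extremal selectors pick the cell with the larger $w_j$ and the cell with the smaller $w_j$. They are uniquely determined except at one instant in each round. The terms of (8) are nonnegative. It therefore suffices to find, in each of infinitely many rounds, an interval $[S,S']$ whose term exceeds a fixed positive number. The endpoints of these intervals then form the required sequence.

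For the selector of the smaller error, let $[S,S']$ consist of Steps 2 and 3. The selector equals $a$ during the second pulse of Step 3. By (22), the numerator is at least $9e^{-6}$. The denominator is at most $1+6\bar xe^3$. The same estimates apply to a constant selector $j$ in every round in which $j=a$.

For the selector $m$ of the larger error, let $[S,S']$ consist of Steps 1–4. During Steps 1 and 2 we have $m=a$ and $E_a=0$. Thus only Steps 3 and 4 contribute to either integral, and (22) gives

$$L[m,f(S,\cdot);S,S']\ge\mu\,L[m,x;S,S'].$$

During Step 4, $m=b$. Hence $L[m,x;S,S']$ is at least an absolute constant times $\lambda_le^{T'_l}$. As a last requirement on $T'_l$, let this quantity exceed 1. The term is then at least $\mu/2$. ∎

*Proof of Proposition 1:* Let $\bar u=\limsup u$. By (10), $\limsup w_j\le\bar u$ whenever $\int_0^\infty H_j\,dt=\infty$, and in particular for $j\in J(1)$. The function $F^*=\sum_{j\notin J(1)}F_j$ is integrable.

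Fix $v>\bar u$. At all sufficiently late times,

$$u\le v,\qquad\dot u\le vF-(F+G)u+F^* .$$

By (13), the function $v(1-\varphi_S)$ solves the corresponding equation without $F^*$, and it equals $v$ at time $S$. Hence, for large $S$, (vi) gives

$$u(S+K_2)\le v\Big(1-\frac{K_1}{\sup x}\Big)+\int_S^{S+K_2}F^*dt .$$

Let $S\to\infty$ and then $v\downarrow\bar u$. This yields $\bar u\le(1-K_1/\sup x)\,\bar u$, so $\bar u=0$. ∎

## Arbitrary Positive Path Weights and the Scope of the Bounds

The last section of [1] introduces positive path weights $\beta_{ji}$ by means of the equations

$$\dot x_i=Ax_i+\sum_{k\in J}B_k\beta_{ki}z_{ki}+\theta_iC,\qquad\dot z_{ji}=D_jz_{ji}+E_j\beta_{ji}^{-1}x_i .$$

As observed there, the products $\beta_{ji}z_{ji}$ satisfy (1). All of our results therefore hold for these networks, with the same constants, when initial data and memory errors are expressed in terms of those products.

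The lower bounds concern the worst CS schedule, and they use the law $D_j=-E_j$, under which a resting cell does not forget. They make no claim about typical schedules or about passively decaying memories. The upper bounds require the pointwise inequality (H1). They do not cover every instance of Grossberg's local flow condition, which also allows different time lags in $B_j$ and $E_j$.

Within these limits, the bounds separate two cases that the limit theorem treats alike. In the two-threshold network, with a fixed tolerance $0<\epsilon<\rho^2$, the worst accumulated error remains of order $n$ if and only if the gap $\Gamma-\Omega\ge 0$ is $O(1/n)$.
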